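# Anytime-Valid Inference from the Classical F-Statistic Alone: The Price of Covariates in Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact sequential F-test of Lindon, Ham, Tingley and Bojinov requires the information matrix of the tested coefficients. Published studies often report only an F-statistic and a sample size. Substituting the sample size for the information gives a convenient test, but destroys the martingale property. We ask what Type I error guarantee survives when the errors are Gaussian and nothing is assumed about the regressors except exchangeability. We prove an explicit finite-sample bound that is uniform over all such designs, with no moment or conditioning assumptions. At nominal level $\alpha$, with $p$ nuisance regressors and a fixed number of tested ones, the worst-case error has order $\min\{1,\alpha(1+p/\log(1/\alpha))\}$. We give matching lower bounds, with the exact leading constant when $p$ is much smaller or much larger than $\log(1/\alpha)$ and the error tends to zero. One nuisance regressor suffices to break exact validity, and every test based on the t-statistic and sample size pays a price linear in $p$. The bound yields closed-form sequential p-values and confidence sequences, and an upper-class integral test valid for every exchangeable design. In randomized experiments the dependence on $p$ can be removed.

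**Keywords:** Anytime-Valid Inference, Sequential F-Tests, g-Priors, Exchangeability, Leverage, Quasimartingales, Records

## 1 Introduction

### 1.1 Re-evaluating Published Regressions

Lindon et al. (2023) construct sequential t- and F-tests for the Gaussian linear model. One use they propose is retrospective. A reader who suspects that data collection stopped at a favorable moment can recompute the evidence in a form that is immune to optional stopping.

Their exact statistic depends on the information matrix $\tilde Z_n'\tilde Z_n$. For a single coefficient this can be recovered from the standard error and the residual standard deviation. It cannot be recovered from a report such as "$F(2,95)=7.1$, $n=100$".

### 1.2 Sample Size in Place of Information

The natural remedy is to act as if information were proportional to sample size. Theorem 4.2 of Lindon et al. (2023) makes this substitution for randomized experiments and justifies it asymptotically. The journal version and the package `avlm` (Lindon et al., 2026; Lindon, 2026b) make it for general regressions. The resulting statistic has the form of a g-prior Bayes factor:

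$$
G_n=(1+s_n)^{-d/2}\Big(1-\frac{s_n}{1+s_n}R_n\Big)^{-(n-p)/2},\qquad s_n=\frac ng,\qquad R_n=\frac{dF_n}{n-p-d+dF_n}.\tag{1}
$$

Here $F_n$ is the classical statistic for testing $d$ coefficients in the presence of $p$ others, and $g>0$ is fixed in advance.

Each $G_n$ has null expectation one. However, the implied prior changes with every new row of the design, so Ville's inequality does not apply. For any one covariate distribution with finite, nonsingular second moments, information is eventually almost proportional to $n$. That can take arbitrarily long, and the reader of a published study cannot check whether it has happened.

We therefore ask: *does random sampling of the regressors, by itself, make the sample size a safe substitute for the information?*

### 1.3 Contributions and Paper Outline

The answer is yes, up to a factor of order $1+p/\log(1/\alpha)$, and this factor is necessary.

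Section 2 reviews earlier work. Section 3 gives the finite-sample upper bound, the resulting sequential p-values and confidence sequences, and the lower bounds. Section 4 shows that randomized treatment assignment removes the dependence on $p$. Section 5 explains the method, and the appendix contains the remaining proofs. To our knowledge these are the first finite-sample guarantees for (1) that are uniform over covariate distributions, and the first lower bounds for this problem.

## 2 Sequential Tests for Linear Models - A Review

Exact sequential tests in linear models combine the method of mixtures (Robbins, 1970) with invariance. The Bayes factor of Lindon et al. (2023) is a martingale for any fixed design, provided its prior precision does not change with $n$. Pérez-Ortiz et al. (2024) develop the general invariant theory, Wang and Ramdas (2025) treat the one-sample problem, and Lindon (2026a) treats vector outcomes. In regression, these exact tests use the realized information.

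Self-normalized inequalities allow adaptively chosen designs, but their boundaries also involve the design. It enters through a log-determinant in Abbasi-Yadkori et al. (2011), and through the largest eigenvalue and the condition number in Whitehouse et al. (2023). Boundaries indexed by $n$ alone have been justified through asymptotic confidence sequences (Waudby-Smith et al., 2024; Lindon et al., 2026), under moment assumptions.

The g-prior is due to Zellner (1986), and Johnson (2005) studies Bayes factors computed from test statistics. De Heide and Grünwald (2021) point out that design-dependent priors are problematic under optional stopping. Our results measure the frequentist size of that problem for (1).

The one consequence of exchangeability that we use is that the expected leverage of a row equals the rank divided by $n$. The same identity underlies distribution-free prediction bounds for regression (Forster and Warmuth, 2002).

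## 3 Anytime-Valid Theory for Exchangeable Designs

### 3.1 Notation

Let
$$y_i=x_i'\beta+z_i'\delta+\sigma\varepsilon_i,\qquad \beta\in\mathbb R^p,\quad\delta\in\mathbb R^d,\quad p\ge0,\quad d\ge1 .$$
The errors $\varepsilon_i$ are iid $N(0,1)$ and independent of the *design*, which is the whole sequence of rows $w_i=(x_i,z_i)$. The design is *exchangeable* if its law is unchanged by finite permutations of the rows. This includes every iid design.

The first $n$ observations form $Y_n$, $X_n$, $Z_n$ and $W_n=[X_n,Z_n]$. Write
$$r=p+d,\qquad m_n=n-p,\qquad \nu_n=n-r,\qquad L=\log(1/\alpha).$$
Probabilities are computed under $\delta=0$, with $\beta$ and $\sigma$ arbitrary. To test $\delta=\delta_0$, replace $Y_n$ by $Y_n-Z_n\delta_0$.

The statistic $F_n$ and its classical p-value $\pi_n$ are defined when $n>r$ and $W_n$ has rank $r$. Otherwise we set $F_n=0$ and $G_n=\pi_n=1$. Finally, let
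$$\kappa=\Big(1+\frac{d+2}{2\sqrt g}\Big)^3,$$
which tends to one as $g\to\infty$.

### 3.2 Nonasymptotic Results

**Theorem 3.1.** *For every exchangeable design, every $g>0$, every $\alpha\in(0,1)$ and every $c\in(0,L)$,*
$$
\mathbb P[\exists n: G_n\ge\alpha^{-1}]\le\frac{\alpha}{1-e^{-c}}\left(1+\kappa\,\frac{(p+2d)c+d}{L-c}\right).\tag{2}
$$

The regressors may be discrete, nearly collinear, or so heavy-tailed that they have no moments. Taking $c=\log L$ shows that, for fixed $p,d,g$, the error is at most $\alpha\{1+O(\log L/L)\}$ as $\alpha\to0$, uniformly over designs. Taking $c=1$ gives a simple correction that is valid at every level.

**Corollary 3.2.** *For $x>e$ let*
$$\mathcal P(x)=\frac{1.59}{x}\Big(1+\frac{\kappa(p+3d)}{\log x-1}\Big).$$
*Set $p_n=\min\{1,\mathcal P(G_n)\}$ if $G_n>e$, and $p_n=1$ otherwise. For every exchangeable design and every $\alpha\in(0,1)$,*
$$\mathbb P[\exists n:p_n\le\alpha]\le\alpha .$$
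*If $\mathcal P(\Lambda)\le\alpha$, then the sets*
$$C_n=\Big\{\delta_0: R_n(\delta_0)<\frac{1+s_n}{s_n}\Big(1-\big[\Lambda^2(1+s_n)^d\big]^{-1/m_n}\Big)\Big\},$$
*taken to be $\mathbb R^d$ until $F_n$ is defined, form a $1-\alpha$ confidence sequence for $\delta$.*

This follows from (2) because $\mathcal P$ decreases continuously from $\infty$ to $0$, and $C_n$ is the set of null values for which $G_n<\Lambda$.

The dependence on $p$ is not peculiar to (1). Any rule that rejects for large $|t|$-statistics, with a threshold depending only on $n$, has the form $\pi_n\le\alpha_n$. The next result applies to all such rules.

**Theorem 3.3.** *Let $d=1$. For any levels $\alpha_n\in[0,1]$,*
$$
\sup\ \mathbb P[\exists n\ge p+2:\pi_n\le\alpha_n]\ \ge\ 1-\prod_{n\ge p+2}\Big(1-\frac{p+1}{n}\,\alpha_n\Big),\tag{3}
$$
*where the supremum is over iid designs with bounded rows.*

In other words, an iid design can hand the analyst a new, independent test at time $n$ with probability $(p+1)/n$.

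### 3.3 Asymptotic Results

Let $A_g$ be the supremum of the left side of (2) over exchangeable designs. Let $\underline A$ and $\overline A$ be its lower and upper limits as $g\to\infty$, the regime in which the test is tuned for small effects. Define
$$q(s)=\frac{1+s}{s}\log\frac{(1+s)^d}{\alpha^2},\qquad J_d(\alpha)=\int_0^\infty\mathbb P[\chi^2_d>q(s)]\,\frac{ds}{s}.$$

**Theorem 3.4.**

*(i) If $d=1$ and $p\ge1$, then for every $\alpha\in(0,1)$,*
$$\underline A>\alpha\qquad\text{and}\qquad \underline A\ge1-e^{-(p+1)J_1(\alpha)}.$$

*(ii) Fix $d$, let $\alpha\to0$, and let $p$ depend on $\alpha$ in any way. Then $\underline A$ and $\overline A$ are both of exact order*
$$\min\Big\{1,\ \alpha\Big(1+\frac pL\Big)\Big\}.$$
*Both are asymptotic to $\alpha$ if $p/L\to0$. Both are asymptotic to $\alpha p/L$ if $p/L\to\infty$ and $\alpha p/L\to0$.*

Since (2) is uniform over large $g$, it also controls boundaries of iterated-logarithm type.

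**Corollary 3.5.** *Let $q_n>0$ be nondecreasing with $\sum_n n^{-1}q_n^{d/2}e^{-q_n/2}<\infty$. For every exchangeable design, almost surely $dF_n\ge q_n$ for only finitely many $n$. In particular,*
$$\limsup_{n\to\infty}\frac{dF_n}{2\log\log n}\le1\quad a.s.$$

This is the same series as in the Kolmogorov–Erdős test for Brownian motion (Erdős, 1942, for $d=1$). Irregular covariates can change the probability of a crossing, but no iid covariate distribution can produce infinitely many crossings of such a boundary.

### 3.4 Example (with R Code)

Numerical integration gives $J_1(0.05)\approx0.0099$. By Theorem 3.4(i), the uncorrected test at nominal level 5% therefore has a worst-case error above 18% when $p=20$, and above 60% when $p=100$.

The correction is moderate. With $d=1$, $p=4$ and $g=100$, we have $\mathcal P(125)<0.05$, so the threshold $20$ becomes $125$. At $n=1000$ the critical value of $|t|$ rises from $3.04$ to $3.65$. The following function computes the sequential p-value of Corollary 3.2.

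```r
seq_p <- function(f, n, p, d, g) {
  s <- n/g
  R <- d*f/(n - p - d + d*f)
  logG <- -d/2*log1p(s) - (n - p)/2*log1p(-s*R/(1 + s))
  if (logG <= 1) return(1)
  kappa <- (1 + (d + 2)/(2*sqrt(g)))^3
  min(1, 1.59*exp(-logG)*(1 + kappa*(p + 3*d)/(logG - 1)))
}
```

## 4 Regression Adjustment in Randomized Experiments

The designs behind our lower bounds couple the regressor of interest to the covariates. Randomization rules this out. If we also count time by $n-p$ in place of $n$, the number of covariates disappears from the bound, and the covariates need not be exchangeable.

**Theorem 4.1.** *Let $d=1$ and let the $z_i$ be iid Bernoulli$(\rho)$ with $0<\rho<1$. Let $(x_i)$ be any sequence that includes an intercept and is independent of $(z_i)$. Define $G_n$ by (1) with $s_n=(n-p)/g$. Then (2) holds with $p$ on its right side replaced by a constant depending only on $\rho$.*

The proof is in Appendix A.5.

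## 5 Quasimartingale Results

We first sketch the argument. Although $(G_n)$ is not a martingale, each $G_n$ is the value at time $n$ of one of the martingales of Lindon et al. (2023). Its conditional expectation is therefore explicit, and depends on the relative information gain at step $n$.

This gain may have infinite mean. We split each step into two parts, weighted by the leverage of the new row. One part is charged as a completely new look at the data. On the other, the mean gain is $d/n$, which matches the rate at which $s_n$ advances.

### 5.1 One Step of the Process

In this section $W_r$ is almost surely invertible. Appendix A.4 removes this assumption.

Let $\Pi_n$ be the projection onto the orthogonal complement of the columns of $X_n$. For $n\ge r$ define
$$M_n=Z_n'\Pi_nZ_n,\qquad\Theta_n=\frac{\Pi_nY_n}{\|\Pi_nY_n\|},\qquad U_n=M_n^{-1/2}Z_n'\Theta_n .$$
Then $M_n=\tilde Z_n'\tilde Z_n$ is the information, and $R_n=\|U_n\|^2$, with the convention $R_r=1$. Given the design, $U_n$ is distributed as the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{m_n}$. Each individual $U_n$ is thus independent of the design.

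For a positive semidefinite $d\times d$ matrix $S$, let
$$H_m(U;S)=\det(I+S)^{-1/2}\big(1-\|U\|^2+U'(I+S)^{-1}U\big)^{-m/2}.$$
This is the density of the direction of a $N(0,\operatorname{diag}(I+S,I_{m-d}))$ vector with respect to the uniform law on the sphere. We have $G_n=H_{m_n}(U_n;s_nI)$ for all $n\ge r$, including $G_r=1$.

Padding vectors with zeros, the range of $\Pi_{n-1}$ lies in that of $\Pi_n$ with codimension one. Hence $\Theta_{n-1}$ is a function of $\Theta_n$ and the design, and $\Pi_n=\Pi_{n-1}+a_na_n'$ for a unit vector $a_n$. Let $\mathcal F_n$ be generated by the design and $\Theta_n$. Define the relative information gain
$$\Delta_n=\frac{\det M_n}{\det M_{n-1}}-1 .$$
Let $h_n^W$ and $h_n^X$ be the leverages of row $n$ in $W_n$ and $X_n$.

**Lemma 5.1.** *For $n>r$ there is a unit vector $u_n\in\mathbb R^d$, determined by the design, such that*
$$\bar G_n:=\mathbb E[G_n\mid\mathcal F_{n-1}]=H_{m_{n-1}}(U_{n-1};S_n),\qquad S_n=s_n(I+\Delta_nu_nu_n')^{-1}.\tag{4}$$
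*Moreover,*
$$(1-h_n^W)\,\Delta_n=h_n^W-h_n^X.\tag{5}$$

*Proof.* Fix the design and a positive definite matrix $\Phi$. Under the prior $\delta\sim N(0,\sigma^2\Phi^{-1})$, the likelihood ratio of $\Theta_j$ is $H_{m_j}(U_j;M_j^{1/2}\Phi^{-1}M_j^{1/2})$. This is the statistic of Lindon et al. (2023), and as a likelihood ratio it is a martingale in $j$.

Choose $\Phi=M_n/s_n$, so that its value at $j=n$ is $G_n$. Since $M_n-M_{n-1}=Z_n'a_na_n'Z_n$ has rank at most one, $M_{n-1}^{-1/2}M_nM_{n-1}^{-1/2}=I+\Delta_nu_nu_n'$ for a unit vector $u_n$. This gives (4).

Next, $\det M_n=\det(W_n'W_n)/\det(X_n'X_n)$. Deleting a row of leverage $h$ multiplies a Gram determinant by $1-h$. Thus $1+\Delta_n=(1-h_n^X)/(1-h_n^W)$, which is (5). ∎

### 5.2 A Maximal Inequality

**Proposition 5.2.** *Let $s_n=k_n/g$, where either $k_n=n$ for all $n$ or $k_n=n-p$ for all $n$. Suppose that there are a constant $b$ and weights $\omega_n\in[0,1]$, determined by the design, with*
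$$\mathbb E[\omega_n]\le\frac b{k_n},\qquad\mathbb E[(1-\omega_n)\Delta_n]\le\frac d{k_n}\qquad(n>r).\tag{6}$$
*Then for $0<c<L$,*
$$\mathbb P[\exists n:G_n\ge\alpha^{-1}]\le\frac\alpha{1-e^{-c}}\Big(1+\kappa\,\frac{(b+d)c+d}{L-c}\Big).$$

The proof is in Appendices A.1–A.3. The expectations in (6) are unconditional. This matters because the conditional mean of $\Delta_n$ given the past can be far from $d/n$, even for an iid design.

For an exchangeable design, the $n$ leverages of $W_n$ are identically distributed and sum to $r$. So $\mathbb E h_n^W=r/n$, and likewise $\mathbb Eh_n^X=p/n$. By (5), condition (6) holds with $k_n=n$, $\omega_n=h_n^W$ and $b=p+d$. Together with Appendix A.4, this proves Theorem 3.1.

## 6 Discussion

With Gaussian errors and randomly sampled regressors, an F-statistic, its degrees of freedom and the sample size suffice for finite-sample anytime-valid inference. Not knowing the information costs a factor of order $1+p/\log(1/\alpha)$ in Type I error. When the information is available, the exact test of Lindon et al. (2023) avoids this cost.

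The designs in our lower bounds are extreme, with row norms spanning many orders of magnitude. They show what can be guaranteed without inspecting the design, and do not describe typical data.

Three questions remain open. We have not found the leading constant when $p$ is comparable to $\log(1/\alpha)$. We do not claim that the dependence of (2) on large $d$ is optimal. We also do not know whether the uncorrected test is exactly valid when $p=0$.

## A Appendix

### A.1 A volume comparison

The first lemma rests on the comparison of an ellipsoid with a ball of equal volume, as in Okamoto (1960).

**Lemma A.1.** *Fix $m\ge d$, $s>0$ and $\Lambda>1$. Let $U$ be the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^m$. There is a concave nondecreasing function $\Omega$ on $(0,\infty)$ such that*
$$\mathbb E[H_m(U;S)\wedge\Lambda]\le\Omega\big(\det(I+S)^{-1/2}\big)$$
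*for all $S\succeq0$, with equality when $S=sI$.*

*Proof.* Let $D=\{H_m(U;sI)<\Lambda\}$. If $\mathbb P[D]=1$, which includes the case $m=d$, take $\Omega\equiv1$. Otherwise $D=\{\|U\|^2<r_*\}$ for some $r_*\in(0,1)$, and
$$\mathbb E[H_m(U;S)\wedge\Lambda]\le\Lambda\,\mathbb P[D^c]+\mathbb E[H_m(U;S)1_D],$$
with equality at $S=sI$.

The last term equals $\mathbb P[\xi'(I+S)\xi<\varrho^2]$, where $\xi\sim N(0,I_d)$ is independent of $\varrho^2=\chi^2_{m-d}\,r_*/(1-r_*)$. Given $\varrho$, this is the Gaussian measure of an ellipsoid of volume $vV_\varrho$. Here $v=\det(I+S)^{-1/2}$, and $V_\varrho$ is the volume of a ball of radius $\varrho$.

Let $\mu(V)$ be the Gaussian measure of the centered ball of volume $V$. The Gaussian density decreases radially, so $\mu$ is concave and increasing, and no set of volume $V$ has larger measure. Take $\Omega(v)=\Lambda\mathbb P[D^c]+\mathbb E\mu(vV_\varrho)$. ∎

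### A.2 A summation lemma

For $t\ge0$ define
$$\gamma_n(t)=\frac{m_n}2\log\Big(1+\frac{s_nt}{m_n}\Big)-\frac d2\log(1+s_n).$$

**Lemma A.2.** *Let $\ell>0$. Let $f\ge0$ vanish on $(-\infty,\ell]$, have intervals as its superlevel sets, and satisfy $\sup f\le\int f<\infty$. If $T_n/m_n\sim\mathrm{Beta}(d/2,\nu_n/2)$, then for $j=0,1$,*
$$\sum_{n>r}\frac1{k_n}\mathbb E\big[T_n^jf(\gamma_n(T_n))\big]\le\frac{\kappa\,d^j}{\ell}\int f .$$

*Proof.* **Step 1) A fixed argument.** We have $\gamma_n(t)\le k_nt/(2g)$. Also, $\gamma_n(t)/k_n$ is nondecreasing in $n$. This holds because $m_n/k_n$ is nondecreasing, $x\log(1+a/x)$ increases in $x$, and $\log(1+k/g)/k$ decreases in $k$.

Let $I\subset[\ell,\infty)$ be an interval, and let $n_1$ be the first index with $\gamma_{n_1}(t)\in I$, if there is one. Then $1/k_{n_1}\le t/(2g\ell)$, and every other index with $\gamma_n(t)\in I$ has $k_n/k_{n_1}\le1+|I|/\ell$. Hence
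$$\sum_{n:\,\gamma_n(t)\in I}\frac1{k_n}\le\frac{t}{2g\ell}+\frac{|I|}\ell .$$
Integrating over the superlevel sets of $f$ gives
$$\sum_n\frac{f(\gamma_n(t))}{k_n}\le\Big(1+\frac t{2g}\Big)\frac{\int f}\ell.\tag{7}$$

**Step 2) Large $\nu_n$.** We compare densities, as in Diaconis and Freedman (1987). For $\nu>2$ and $m=\nu+d$, the ratio of the density of $T_n$ to that of $\chi^2_d$ is
$$\frac{\Gamma(m/2)}{\Gamma(\nu/2)}\Big(\frac m2\Big)^{-d/2}\Big(1-\frac tm\Big)_+^{\nu/2-1}e^{t/2}.$$
It is largest at $t=d+2$, where it equals
$$\sqrt{\frac m{\nu-2}}\ \frac{\Sigma(m/2)}{\Sigma(\nu/2-1)},\qquad\Sigma(x)=\Gamma(x+1)e^xx^{-x-1/2}.$$
The Stirling ratio $\Sigma$ is decreasing, so the density ratio is at most $1+(d+2)/\{2(\nu-2)\}$.

Put $\theta_1=(d+2)/(2\sqrt g)$ and $\theta_2=(d+2)/(2g)$, so that $\theta_2\le\theta_1^2$. For $T\sim\chi_d^2$ we have $\mathbb E[T^j(1+T/(2g))]\le d^j(1+\theta_2)$. By (7), the terms with $\nu_n\ge\sqrt g+2$ sum to at most $(1+\theta_1)(1+\theta_2)\,d^j\int f/\ell$.

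**Step 3) Small $\nu_n$.** At most $\sqrt g+2$ terms remain. For these, use
$$f(\gamma_n(t))\le\frac{k_nt}{2g\ell}\sup f,\qquad\mathbb ET_n=d,\qquad\mathbb ET_n^2\le d(d+2).$$
Each such term is then at most $\theta_2d^j\int f/\ell$. Finally,
$$(1+\theta_1)(1+\theta_2)+(\sqrt g+2)\theta_2=1+2\theta_1+3\theta_2+\theta_1\theta_2\le(1+\theta_1)^3=\kappa.\qquad∎$$

### A.3 Proof of Proposition 5.2 - The maximal inequality

Put $\Lambda=e^L$, $\ell=L-c$ and $\lambda=e^\ell>1$. Define
$$\varphi(x)=x\wedge\Lambda-x\wedge\lambda,\qquad\Psi_n=\mathbb E[G_n\wedge\Lambda],\qquad\tau=\inf\{n:G_n\ge\Lambda\}.$$
The numbers $\Psi_n$ do not depend on the design, and $\Psi_r=1$.

**Step 1) Reduction to single steps.** We begin with the argument behind the maximal inequality for quasimartingales (see Rao, 1969). Since $\varphi(G_\tau)=\Lambda-\lambda$,
$$(\Lambda-\lambda)1_{\tau\le N}=\varphi(G_N)1_{\tau\le N}+\sum_{n=r+1}^N1_{\tau\le n-1}\{\varphi(G_{n-1})-\varphi(G_n)\}.$$
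Taking expectations,
$$(\Lambda-\lambda)\mathbb P[\tau\le N]\le\Psi_N+\sum_{n=r+1}^N\mathbb ED_n,\qquad D_n=\big(\varphi(G_{n-1})-\mathbb E[\varphi(G_n)\mid\mathcal F_{n-1}]\big)_+.\tag{8}$$

Clearly $D_n\le\varphi(G_{n-1})$. Jensen's inequality for $x\wedge\lambda$ also gives $D_n\le D_n'+D_n''$, where
$$D_n'=\bar G_n\wedge\Lambda-\mathbb E[G_n\wedge\Lambda\mid\mathcal F_{n-1}]\ge0,\qquad D_n''=\big(\varphi(G_{n-1})-\varphi(\bar G_n)\big)_+ .$$
Average the two bounds with weights $\omega_n$ and $1-\omega_n$. As $G_{n-1}$ is independent of the design,
$$\mathbb ED_n\le\frac b{k_{n-1}}\mathbb E\varphi(G_{n-1})+\mathbb E[(1-\omega_n)D_n']+\mathbb E[(1-\omega_n)D_n''].\tag{9}$$

**Step 2) The terms $D_n'$ telescope.** Let $v_n=(1+s_n)^{-d/2}$. Take $\Omega$ from Lemma A.1 with $m=m_{n-1}$ and $s=s_{n-1}$, so that $\Omega(v_{n-1})=\Psi_{n-1}$. By (4),
$$\det(I+S_n)^{-1/2}=v_n\Big(1+\frac{s_n\Delta_n}{1+s_n+\Delta_n}\Big)^{1/2}\le v_n^*:=v_n\Big(1+\frac{s_n\Delta_n}{2(1+s_n)}\Big).$$
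Thus the conditional mean of $D_n'$ given the design is at most $\Omega(v_n^*)-\Psi_n$. Applied to a design with $w_n=0$, for which $\Delta_n=0$, this also shows that $\Psi_n\le\Omega(v_n)$. Concavity and (6) now give
$$
\begin{aligned}
\mathbb E[(1-\omega_n)D_n']&\le\mathbb E\big[(1-\omega_n)\Omega(v_n^*)+\omega_n\Omega(v_n)\big]-\Psi_n\\
&\le\Omega\Big(v_n\Big(1+\frac d{2(g+k_n)}\Big)\Big)-\Psi_n\ \le\ \Psi_{n-1}-\Psi_n .
\end{aligned}\tag{10}
$$
The last inequality uses $v_{n-1}/v_n=\{1-1/(g+k_n)\}^{-d/2}\ge1+d/\{2(g+k_n)\}$.

**Step 3) The terms $D_n''$.** Write $G,U,R,m,s$ for the values at time $n-1$. Since $x\varphi'(x)=x1_{\lambda<x<\Lambda}$ almost everywhere,
$$D_n''\le(G\wedge\Lambda)1_{G>\lambda}\,\log_+(G/\bar G_n).$$
From (4) we have $\det(I+S_n)\le(1+s_n)^d$ and $(I+S_n)^{-1}\preceq(I+\Delta_nu_nu_n')/(1+s)$. Therefore
$$\log\frac G{\bar G_n}\le\frac d{2k_{n-1}}+\frac{m\,\Delta_n(u_n'U)^2}{2\{1+s(1-R)\}} .$$
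Given the design and $R$, the direction of $U$ is uniform, so $(u_n'U)^2$ has conditional mean $R/d$. Define
$$T_n=\frac{m_nR_n}{1+s_n(1-R_n)}.$$
Using (6) and the independence of $R$ from the design,
$$\mathbb E[(1-\omega_n)D_n'']\le\frac1{k_{n-1}}\mathbb E\Big[\frac{d+T_{n-1}}2\,(G_{n-1}\wedge\Lambda)1_{G_{n-1}>\lambda}\Big].\tag{11}$$

**Step 4) Summation.** Combine (8)–(11) and let $N\to\infty$. The terms involving $G_r=1<\lambda$ vanish, which leaves
$$(\Lambda-\lambda)\mathbb P[\tau<\infty]\le1+\sum_{n>r}\frac1{k_n}\mathbb E\Big[b\,\varphi(G_n)+\frac{d+T_n}2(G_n\wedge\Lambda)1_{G_n>\lambda}\Big].\tag{12}$$

Direct substitution shows that $\log G_n=\gamma_n(T_n)$. Under the probability $\mathbb Q_n$ with density $G_n$, the variable $R_n$ is distributed as $(1+s_n)\chi^2_d/\{(1+s_n)\chi^2_d+\chi^2_{\nu_n}\}$, with independent chi-squares. It follows that $T_n/m_n\sim\mathrm{Beta}(d/2,\nu_n/2)$ under $\mathbb Q_n$. The expectation in (12) equals
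$$\mathbb E_{\mathbb Q_n}\Big[b\,f_1(\gamma_n(T_n))+\frac{d+T_n}2f_2(\gamma_n(T_n))\Big],$$
where $f_1(x)=e^{-x}\varphi(e^x)$ and $f_2(x)=(1\wedge e^{L-x})1_{x>\ell}$.

Both functions are unimodal. Their integrals are $c$ and $c+1$, and their suprema are $1-e^{-c}$ and $1$. Lemma A.2 therefore bounds the right side of (12) by
$$1+\frac\kappa\ell\{bc+d(c+1)\}.$$
Dividing by $\Lambda-\lambda=(1-e^{-c})/\alpha$ completes the proof. ∎

### A.4 Rank-deficient designs

Add $\epsilon$ times an independent standard Gaussian vector to every row. This preserves exchangeability and makes $W_r$ almost surely invertible. Keep the same errors, and let $G_n^\epsilon$ be the statistic of the perturbed null model.

Whenever $n>r$ and $W_n$ has rank $r$, the projections are continuous at $W_n$, so $G_n^\epsilon\to G_n$ almost surely as $\epsilon\to0$. For $1<\Lambda'<\Lambda$, Fatou's lemma gives
$$\mathbb P[\exists n:G_n\ge\Lambda]\le\liminf_{\epsilon\to0}\mathbb P[\exists n:G_n^\epsilon\ge\Lambda'].$$
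Apply the bound to the perturbed designs and let $\Lambda'\uparrow\Lambda$. ∎

### A.5 Proof of Theorem 4.1 - Randomized experiments

Because of the intercept, standardizing the $z_i$ to mean zero and variance one leaves $F_n$ unchanged. Condition on the covariates and perturb the design as in A.4, rescaling the $z_i$ to keep unit variance. The $z_i$ are then iid, with eighth moment bounded in terms of $\rho$.

Write $m=m_n$, $M=M_n$, $\zeta=a_n'Z_n$ and $\eta=\zeta^2/M$. Then $\eta\in[0,1)$ and $\Delta_n=\eta/(1-\eta)$. We use the identity
$$\eta=\frac{\zeta^2}m-\frac{\zeta^2(M-m)}{m^2}+\frac{\eta(M-m)^2}{m^2}.$$

We have $\mathbb E\zeta^2=1$ and $\mathbb EM=m$. Since $\mathbb Ez_1^4\ge1$, the covariance formula for quadratic forms gives
$$\mathbb E[\zeta^2(M-m)]=2+(\mathbb Ez_1^4-3)\sum_ia_{n,i}^2(\Pi_n)_{ii}\ge0 .$$

For the last term, separating the cases $M\ge m/2$ and $M<m/2$ shows that $\eta\le2\zeta^2/m+4(M-m)^2/m^2$. Whittle's (1960) moment inequality for quadratic forms gives
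$$\mathbb E(M-m)^4\le C\,\mathbb Ez_1^8\,(\operatorname{tr}\Pi_n^2)^2=C\,\mathbb Ez_1^8\,m^2$$
for an absolute constant $C$. Also $\mathbb E\zeta^4\le3\mathbb Ez_1^4$. By Cauchy–Schwarz, $\mathbb E[\eta(M-m)^2]\le C_\rho$, and so $\mathbb E\eta\le(1+C_\rho/m)/m$.

Define $\omega_n$ by $1-\omega_n=(1-\eta)/(1+C_\rho/m)$. Then (6) holds with $k_n=m_n$, $d=1$ and $b=1+C_\rho$. Apply Proposition 5.2 and remove the perturbation as in A.4. ∎

### A.6 Proof of Theorem 3.3 - A design driven by records

We give the construction for general $d$, as it is needed again in A.7. Let $w_i=e^{KV_i}\tilde w_i$, where the $V_i$ are uniform on $[0,1]$, the $\tilde w_i$ are uniform on $[0,1]^r$, and all are independent. For each $K$ this is a bounded iid design. At time $n$, rank the rows in decreasing order of $V_i$.

Multiply $W_n$ on the right by the inverse of the submatrix formed by its top $r$ rows. Those rows become the identity, and all other entries tend to zero as $K\to\infty$. The column space of $W_n$ therefore converges to the coordinate subspace of the top $r$ rows. Likewise, that of $X_n$ converges to the coordinate subspace of the top $p$ rows.

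At each time $n>p$, exactly one row joins the set of rows with rank greater than $p$. Call its error $N_n$. These rows are distinct and determined by $(V_i)$, so the $N_n$ are iid $N(0,1)$ and independent of $(V_i)$. Let $Q_n$ be the sum of squared errors over the *window* of rows with ranks $p+1,\dots,r$. Almost surely, as $K\to\infty$,
$$R_n\to R_n^*=\frac{Q_n}{\sum_{i=p+1}^nN_i^2}.\tag{13}$$

Let $E_n$ be the event that row $n$ has rank at most $p+1$ on arrival. Arrival ranks are independent and uniform (Rényi, 1962), so the $E_n$ are independent with probabilities $(p+1)/n$. On $E_n$, the row carrying $N_n$ has rank exactly $p+1$.

Now let $d=1$. On $E_n$ we have $R_n^*=N_n^2/\sum_{i=p+1}^nN_i^2$. These ratios are mutually independent, because the direction of a standard Gaussian vector is independent of its length. Each has the null distribution of $R_n$. Their classical p-values $\pi_n^*$ are therefore iid uniform and independent of $(E_n)$. By Fatou's lemma,
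$$\liminf_{K\to\infty}\mathbb P[\exists n:\pi_n\le\alpha_n]\ge\mathbb P[\exists n:E_n\text{ occurs and }\pi_n^*<\alpha_n],$$
with $n\ge p+2$ on both sides. The right side equals that of (3). ∎

### A.7 Proof of Theorem 3.4 - Sharpness

**Step 1) The bound $\underline A\ge\alpha$, for all $p$ and $d$.** Given the design, the vectors $\xi_n=M_n^{-1/2}Z_n'\Pi_nY_n/\sigma$ are jointly Gaussian, with
$$\operatorname{Cov}(\xi_j,\xi_n)=M_j^{1/2}M_n^{-1/2}\qquad(j\le n).$$
Also $m_nR_n/\|\xi_n\|^2\to1$ in probability.

Take rows drawn uniformly from the standard basis of $\mathbb R^r$, so that $M_n/n\to I/r$. As $g\to\infty$, the finite-dimensional distributions of $(G_{\lceil gs\rceil})_{s>0}$ converge to those of
$$\mathcal K_s=(1+s)^{-d/2}\exp\Big(\frac{\|\mathcal W_s\|^2}{2(1+s)}\Big),$$
where $\mathcal W$ is a $d$-dimensional Brownian motion. This is Robbins's mixture martingale. It is continuous, starts at one and tends to zero, so $\mathbb P[\sup_s\mathcal K_s>1/\alpha]=\alpha$. Applying the portmanteau theorem on finite sets of times that increase to a dense set gives $\underline A\ge\alpha$.

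**Step 2) Strict inequality when $d=1$ and $p\ge1$.** Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. With probability $1/g$, take the row $(x,z)=(ge_1,0)$. Otherwise choose uniformly among
$$(e_1,1),\quad(0,1/g),\quad(e_2,0),\ \dots,\ (e_p,0).$$
If $n_0,n_1,n_2$ count the rows $(ge_1,0)$, $(e_1,1)$ and $(0,1/g)$, then
$$M_n=\frac{n_2}{g^2}+\frac{n_1g^2n_0}{n_1+g^2n_0}.$$
At $n=\lceil gs\rceil$, this is asymptotic to $s/\{(p+1)g\}$ before the first rare row, and to $gs/(p+1)$ after it. The arrival time of that row, divided by $g$, converges to a standard exponential variable. The limit process of Step 1 is thus replaced by one that follows $\mathcal K$ up to an independent exponential time, and an independent copy of $\mathcal K$ afterwards.

Let $B_t^-$ and $B_t^+$ be the events that $\mathcal K$ does not exceed $1/\alpha$ on $[0,t]$ and on $[t,\infty)$. It suffices to show that, for each $t>0$,
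$$\mathbb P[B_t^-]\,\mathbb P[B_t^+]<\mathbb P[B_t^-\cap B_t^+]=1-\alpha .$$
Put $\psi_\pm(w)=\mathbb P[B_t^\pm\mid\mathcal W_t=w]$. By the Markov property, the claim is that $\psi_-(\mathcal W_t)$ and $\psi_+(\mathcal W_t)$ have positive covariance.

Both events are symmetric convex sets of paths. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this on finite sets of times and passing to the limit shows that $\psi_\pm$ are even and log-concave, hence nonincreasing in $|w|$. Therefore
$$\{\psi_-(w)-\psi_-(w')\}\{\psi_+(w)-\psi_+(w')\}\ge0 .$$
Both functions vanish for large $|w'|$, and $\mathbb E[\psi_-(\mathcal W_t)\psi_+(\mathcal W_t)]=1-\alpha>0$. For two independent copies of $\mathcal W_t$, the product above is thus positive with positive probability. Its expectation is twice the covariance, which proves the claim.

**Step 3) The second bound in (i).** Apply Theorem 3.3 with $\alpha_n=\mathbb P[G_n\ge1/\alpha]$, computed for a full-rank design. For each $s>0$ we have $\alpha_{\lceil gs\rceil}\to\mathbb P[\chi_1^2>q(s)]$. Fatou's lemma gives $\liminf_{g\to\infty}\sum_n\alpha_n/n\ge J_1(\alpha)$, and $1-x\le e^{-x}$ finishes the proof of (i).

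**Step 4) A lower bound for general $d$.** Use the limit (13). Fix $0<s'<s''$ and $\epsilon>0$, and set
$$\mathcal N=\sum_{gs'\le n\le gs''}1_{E_n}\,1\{Q_n>(1+\epsilon)q(s_n)\}.$$
With probability tending to one as $g\to\infty$, we have $\sum_{i=p+1}^nN_i^2\le(1+\epsilon)m_n$ throughout this range. On that event, $\mathcal N\ge1$ implies that the limiting statistic exceeds $1/\alpha$, because
$$\log G_n\ge\frac{s_n\,m_nR_n}{2(1+s_n)}-\frac d2\log(1+s_n).\tag{14}$$

Condition on $(V_i)$ and consider the windows at the times when $E_n$ occurs. They are distinct, since each contains a row that has just joined. Each occurrence raises every existing rank above $p$ by one. Hence each of these windows overlaps at most $2(d-1)$ others.

For two overlapping windows, write the sums as $Q=C+B$ and $Q'=C+B'$, where $C,B,B'$ are independent chi-squares and $C$ has fewer than $d$ degrees of freedom. For any fixed $x$,
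$$\mathbb P[Q>q,\ Q'>q]\le\mathbb P[Q>q]\,\mathbb P[B'>x]+\mathbb P[C>q-x].$$
The last term is $o(\mathbb P[Q>q])$ as $q\to\infty$. Letting $x\to\infty$ shows that the left side is also $o(\mathbb P[Q>q])$.

All our thresholds exceed $2L$. The probability that two overlapping windows both exceed their thresholds is therefore at most $\theta$ times the sum of their marginal probabilities, where $\theta=\theta(\alpha,d)\to0$ as $\alpha\to0$. Disjoint windows are independent, and so are the events $E_n$. It follows that
$$\mathbb E\mathcal N^2\le(1+4d\theta)\,\mathbb E\mathcal N+(\mathbb E\mathcal N)^2 .$$
Now use $\mathbb P[\mathcal N\ge1]\ge(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2$ and Fatou's lemma in $K$. Let $g\to\infty$, and then $\epsilon\to0$, $s'\to0$ and $s''\to\infty$. This gives
$$\underline A\ge\frac{(p+1)J_d(\alpha)}{1+4d\theta+(p+1)J_d(\alpha)}.\tag{15}$$

**Step 5) Asymptotics.** Substitute $s=2L/t$ in the definition of $J_d$. For fixed $t$, as $\alpha\to0$,
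$$q(s)=2L+t+d\log(2L/t)+o(1),\qquad\mathbb P[\chi_d^2>q(s)]\sim\frac\alpha L\cdot\frac{(t/2)^{d/2}e^{-t/2}}{\Gamma(d/2)} .$$
The last fraction integrates to one against $dt/t$. By Fatou's lemma, $J_d(\alpha)\ge(1-o(1))\alpha/L$. Together with Step 1 and (15), this gives all the lower bounds in (ii).

For the upper bounds, use (2) with $\kappa\to1$. The choice $c=1$ gives the order. If $p/L\to0$, choose $c\to\infty$ with $(p+2d)c/L\to0$. If $p/L\to\infty$, choose $c\to0$ with $pc/L\to\infty$. ∎

### A.8 Proof of Corollary 3.5 - The integral test

Summability forces $q_n\to\infty$. Replacing $q_n$ by $q_n\wedge\log n$ preserves summability, so we may assume $q_n\le\log n$.

Consider the block $2^j\le n<2^{j+1}$. Put $q=q_{2^j}$ and $g=2^j/q$, so that $q\le s_n\le2q$. If $dF_n\ge q_n$ for some $n$ in the block, then $m_nR_n\ge q\nu_n/(\nu_n+q)$. Since $q^2/\nu_n\to0$, inequality (14) gives, for large $j$,
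$$\log G_n\ge\frac q2-1-\frac d2\log(3q).$$
By Theorem 3.1 with $c=1$, the probability that this happens in block $j$ is at most $C_{p,d}\,q^{d/2}e^{-q/2}$. The function $q^{d/2}e^{-q/2}$ decreases for $q\ge d$, so these bounds are summable over $j$ by Cauchy condensation. The Borel–Cantelli lemma proves the first claim. The second follows by taking $q_n=(2+\epsilon)\log\log n$ for large $n$. ∎
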